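# Boundary traps of truncated Gaussian smoothing in nonsmooth blackbox optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the local solutions of a bound constrained problem whose objective is smoothed with a Gaussian density truncated to the bounds. Even for a convex piecewise linear objective, the smoothed problem may have a strict local minimizer that stays far from optimal as the smoothing parameter vanishes. The size of this defect is determined exactly. For an $L$-Lipschitz objective, every limit of stationary points has stationarity residual at most $\gamma_*L$, where

$$\gamma_*=\sqrt{\frac{2\pi\ln 2-4}{\pi^2-4\pi+2\pi\ln 2}}=0.4627\ldots,$$

and convex functions approach this bound as the dimension grows. The corresponding constant is then computed for general coordinatewise sampling rules. It equals $\sqrt{1-2/\pi}$ for reflection and $1/\sqrt2$ for clipping. It vanishes on convex functions exactly when the dispersion of the sample, measured by conditional value-at-risk (CVaR), never increases with the distance to the bound. Finally, every continuous rule that is Gaussian in the interior and keeps its samples feasible by displacements of the order of the smoothing parameter creates spurious local minimizers, already in dimension two.

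## 1 Introduction

A simulation often cannot be run outside the bounds on its inputs. After rescaling, the associated optimization problem is

$$\min_{x\in\mathcal X}c(x),\qquad \mathcal X=[0,1]^n,$$

where $c$ is $L$-Lipschitz, possibly nonsmooth, and available only through evaluations in $\mathcal X$. In their work on risk averse blackbox optimization, Audet, Bigeon, Couderc and Kokkolaras [1] replace $c$ by

$$c^\beta(x)=\mathbb E[c(Y)],\qquad Y\sim\mathcal N(x,\beta^2I)\ \text{conditioned on }\mathcal X. \tag{1}$$

They prove that $|c^\beta-c|\le L\beta\sqrt n$, estimate $\nabla c^\beta$ from two feasible evaluations, and seek a local solution of the smoothed problem by stochastic approximation.

A uniform bound controls global minima, but not local ones. This raises the question answered here: *how far from optimal can a local solution of the smoothed problem remain as $\beta\to0$?*

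The difficulty comes from the conditioning, which narrows the sample near a bound. If $c$ has a sharp valley, a narrower sample has a lower mean value. This gain is of order $\beta$ and is collected over a distance of order $\beta$. It therefore pulls towards the bound with a force that does not vanish with $\beta$.

### 1.1 Related work

Convolution with a fixed kernel preserves convexity, and limits of the smoothed gradients are Clarke subgradients, as shown by Ermoliev, Norkin and Wets [5]. Quantitative versions in terms of Goldstein stationarity underlie current zeroth-order methods, both without constraints [12] and with them [16, Proposition 2]. Buzaglo and Kornowski [2] recently obtained nearly optimal rates under convex constraints. These methods may evaluate $c$ outside the feasible set. Flaxman, Kalai and McMahan [7] avoid this by using a compactly supported kernel on a shrunken set. In all these works the shape of the kernel is independent of $x$, which is not the case in (1).

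Kernels that change shape near the bounds are nevertheless common. Evolution strategies use several boundary corrections, including reflection [13]. Policy gradient methods clip [8] or truncate [11] Gaussian actions. Lee et al. [11] discuss the resulting biases towards boundary or interior actions, and propose to shrink the scale near the bounds. On the theoretical side, Janson and Tysk [10] characterize the parabolic equations that preserve convexity.

To the best of my knowledge, none of these works determines whether spurious solutions survive as $\beta\to0$. The closest statement is [1, Corollary 5.2]. It asserts that the local solution found for the smoothed CVaR problem is close in value to a local solution of the original problem. Section 4.1 shows that the deduction behind it fails.

Table 1 summarizes the known and new constants.

**Table 1.** Supremum, over all dimensions, of the residual of a limit stationary point divided by $L$.

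| Sampling rule | Feasible samples | Constant | Source |
|---|---|---|---|
| Fixed kernel | no | $0$ | [5, 16] |
| Fixed compact kernel on a shrunken box | yes | $0$ | follows from [5, 7] |
| Gaussian truncated to a box | yes | $\gamma_*=0.4627\ldots$ | Theorem 3.3 |
| Gaussian reflected into an orthant | yes | $\sqrt{1-2/\pi}=0.6028\ldots$ | Corollary 5.2 |
| Gaussian clipped to an orthant | yes | $1/\sqrt2=0.7071\ldots$ | Corollary 5.2 |
| Gaussian truncated to a general convex set | yes | $1$ | Proposition 5.4 |

### 1.2 Contributions

First, Section 3 proves that $\gamma_*$ is the exact constant for truncated Gaussian smoothing. The extremal functions are convex. Their spurious minimizer has an optimality gap arbitrarily close to $\gamma_*L\operatorname{diam}\mathcal X$, or 46% of the largest gap that any feasible point can have.

Second, Section 4 transfers the obstruction to the smoothed CVaR problem of [1]. It also shows that a spurious solution can attract the gradient flow from almost the whole box, and that a dimension-free margin restores near-optimality for convex objectives.

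Finally, Section 5 treats other sampling rules. It gives a formula for the constant of a coordinatewise rule, characterizes the rules for which it is zero, and proves an impossibility theorem for rules that need not be coordinatewise or differentiable. Section 6 concludes.

Several tools are classical. The weight in Lemma 3.1 is a Stein kernel [17], and the weighted gradient formulas are instances of implicit reparameterization [6]. Lemma 3.2 uses ordered weighted sums [19] and the approximation of rank scores [9]. The idea of Appendix A comes from van Zwet's convex transform order [18].

## 2 Problem formulation

The following assumption holds throughout.

**Assumption 1.** The function $c:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz for the Euclidean norm, with $L>0$.

Only the values of $c$ on $\mathcal X$ are sampled. Defining $c$ everywhere is no restriction, since a Lipschitz function on $\mathcal X$ extends with the same constant, and the extension can be taken convex if the function is convex.

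Let $\partial c$ be the Clarke subdifferential [3] and $N_{\mathcal X}$ the normal cone. The *residual* at $x\in\mathcal X$ is

$$\operatorname{res}_c(x)=\operatorname{dist}\big(0,\partial c(x)+N_{\mathcal X}(x)\big)\in[0,L].$$

A point is *stationary* if its residual is zero. For convex $c$, the stationary points are the minimizers. If $d$ is a unit feasible direction at $x$, then

$$g^\top d\le-\gamma\ \text{ for all }g\in\partial c(x)\quad\Longrightarrow\quad\operatorname{res}_c(x)\ge\gamma. \tag{2}$$

**Definition 2.1.** A point $\bar x$ is a *limit stationary point* if there are $\beta_k\to0$ and stationary points $x^k$ of $c^{\beta_k}$ on $\mathcal X$ with $x^k\to\bar x$. Its *depth* is $\operatorname{res}_c(\bar x)/L$. It is a *trap* if its depth is positive.

The standard Gaussian density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The standard Gaussian law conditioned on $[a,b]$ is $\mathcal{TN}(a,b)$. Standard deviation is written $\operatorname{sd}$, and

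$$\Gamma(\kappa)=\kappa/\sqrt{1+\kappa^2},\qquad\Gamma(\infty)=1.$$

In (1), $Y=x+\beta u$ with independent $u_i\sim\mathcal{TN}(a_i,b_i)$, where $a_i=-x_i/\beta$ and $b_i=(1-x_i)/\beta$. By [1, Lemma 3.1] and its proof, $c^\beta$ is infinitely differentiable and, for $x\in\mathcal X$,

$$\partial_ic^\beta(x)=\beta^{-1}\,\mathbb E[(u_i-\mathbb Eu_i)\,c(Y)],\qquad \mathbb Eu_i^2\le1. \tag{3}$$

## 3 Traps of the truncated Gaussian smooth approximation

This section first writes $\nabla c^\beta$ as an average of $\nabla c$ in which each coordinate has its own weight. Functions that exploit the disagreement between these weights are then constructed, and the maximal depth is deduced.

### 3.1 A weighted gradient formula

Let $a\le0\le b$ with $a<b$, infinite values being allowed. Let $u\sim\mathcal{TN}(a,b)$ have mean $m$ and distribution function $F$. Define

$$\tau_{a,b}(z)=\frac1{\phi(z)}\int_z^b(t-m)\phi(t)\,dt,\qquad \kappa(a,b)=\frac{\operatorname{sd}\tau_{a,b}(u)}{\mathbb E\,\tau_{a,b}(u)} .$$

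The Mills ratio is $R(z)=\bar\Phi(z)/\phi(z)=\int_0^\infty e^{-zy-y^2/2}\,dy$.

**Lemma 3.1.** The following hold.

1. One has $0\le\tau_{a,b}\le1$ on $[a,b]$ and $\mathbb E\,\tau_{a,b}(u)=\operatorname{Var}u$. With $\tau_i=\tau_{a_i,b_i}(u_i)$,
$$\partial_ic^\beta(x)=\mathbb E[\tau_i\,\partial_ic(Y)]. \tag{4}$$
2. For finite $a$, the function $\tau_{a,\infty}=1-R/R(a)$ is strictly increasing. Moreover, $\kappa(a,\infty)$ is nondecreasing in $a$.
3. One has $\Gamma(\kappa(0,\infty))=\gamma_*$.
4. There is $\tau_{\min}>0$ such that $\mathbb E\tau_i\ge\tau_{\min}$ for all $x\in\mathcal X$ and $\beta\le1/2$. Moreover,
$$\gamma_\beta:=\sup_{0\le s\le1}\Gamma\big(\kappa(-s/\beta,(1-s)/\beta)\big)\longrightarrow\gamma_*\quad\text{as }\beta\to0 .$$

*Proof.* 1.) The function $\tau_{a,b}\phi$ vanishes at $a$ and $b$ and has derivative $-(z-m)\phi(z)$. It is therefore nonnegative. Since $m=(\phi(a)-\phi(b))/(\Phi(b)-\Phi(a))$,

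$$\tau_{a,b}(z)=1-\frac{\phi(a)(1-F(z))+\phi(b)F(z)}{\phi(z)}\le1. \tag{5}$$

Integration by parts gives $\mathbb E[(u-m)g(u)]=\mathbb E[\tau_{a,b}(u)g'(u)]$ for every Lipschitz $g$. The choice $g(z)=z$ gives the variance. Applying the identity to the $i$th coordinate in (3) gives (4).

2.) The formula is (5) with $b=\infty$, and $R$ is strictly decreasing. The monotonicity of $\kappa(a,\infty)$ is proved in Appendix A.

3.) Let $z\ge0$. Computing the Gaussian measure of $[z,\infty)^2$ in polar coordinates, as in [4], gives

$$\bar\Phi(z)^2=\frac1\pi\int_0^{\pi/4}e^{-z^2/(2\sin^2\theta)}\,d\theta. \tag{6}$$

For $u\sim\mathcal{TN}(0,\infty)$, one has $\mathbb ER(u)=2\int_0^\infty\bar\Phi=\sqrt{2/\pi}$. By (6) and Fubini's theorem,

$$\mathbb ER(u)^2=2\int_0^\infty\frac{\bar\Phi^2}{\phi}=2\int_0^{\pi/4}\tan\theta\,d\theta=\ln2 .$$

As $R(0)=\sqrt{\pi/2}$, the variable $\tau=\tau_{0,\infty}(u)$ satisfies

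$$\mathbb E\tau=1-\frac2\pi,\qquad\mathbb E\tau^2=1-\frac4\pi+\frac{2\ln2}\pi .$$

Hence $\Gamma(\kappa(0,\infty))^2=1-(\mathbb E\tau)^2/\mathbb E\tau^2=\gamma_*^2$.

4.) By the symmetry $z\mapsto-z$, it suffices to consider $s\le1/2$, so that $b\ge1/(2\beta)\ge1$. By (5) and dominated convergence, the first two moments of $\tau_{a,b}(u)$ are continuous on the compact set $[-\infty,0]\times[1,\infty]$. The first moment is positive there, which gives $\tau_{\min}$. It also follows that $\kappa(a,b)\to\kappa(a,\infty)$ as $b\to\infty$, uniformly in $a\le0$. Parts 2 and 3 complete the proof. ∎

### 3.2 Ordered weighted sums

Let $y_{(1)}\le\dots\le y_{(n)}$ be the sorted coordinates of $y$. For $p\in\mathbb R^n$, set

$$c_p(y)=\sum_{j=1}^np_j\,y_{(j)} .$$

This function is positively homogeneous and piecewise linear, and the gradients of its pieces are the permutations of $p$. It is thus $\|p\|$-Lipschitz, and each of its Clarke subgradients has coordinate sum $\sum_jp_j$. If $p_1\le\dots\le p_n$, it is the maximum of its pieces, and hence convex. Applying (2) with $d=\mathbf 1/\sqrt n$ gives

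$$\operatorname{res}_{c_p}(0)\ge-\frac1{\sqrt n}\sum_jp_j=\frac{c_p(0)-c_p(\mathbf 1)}{\sqrt n}. \tag{7}$$

The next lemma allows atoms because it is also applied to clipping.

**Lemma 3.2.** Let $\mu$ be a probability measure on $\mathbb R$. Let $w\in L^2(\mu)$ have mean one and vanish on the atoms of $\mu$. Suppose that $\operatorname{Cov}_\mu(w,g)>k\operatorname{sd}_\mu(g)$ for some $g\in L^2(\mu)$ and $k\ge0$. Then, for every sufficiently large $n$, there is a unit vector $p\in\mathbb R^n$ such that, with $Z\sim\mu^{\otimes n}$,

$$\sum_jp_j<-\Gamma(k)\sqrt n\qquad\text{and}\qquad\mathbb E[w(Z_i)\,\partial_ic_p(Z)]=0\quad\text{for all }i .$$

If $g$ is nondecreasing, $p$ can be taken nondecreasing.

*Proof.* Write $Z_i=Q(U_i)$, where $Q$ is the quantile function of $\mu$ and the $U_i$ are independent and uniform on $(0,1)$. Approximating $g\circ Q$ in $L^2$ and normalizing gives a continuous function $h$ on $[0,1]$, nondecreasing if $g$ is, such that

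$$\int_0^1h=0,\qquad\int_0^1h^2=1,\qquad k':=\mathbb E[w(Z_1)h(U_1)]>k .$$

Let $J$ be the rank of $U_1$ among $U_1,\dots,U_n$. By the law of large numbers, $J/n\to U_1$ almost surely. Hence $k_n:=\mathbb E[w(Z_1)h(J/n)]\to k'$.

Set $p_j=h(j/n)-k_n$. On the event $w(Z_1)\ne0$, the coordinate $Z_1$ is almost surely not tied with another one, so $\partial_1c_p(Z)=p_J$. Thus $\mathbb E[w(Z_1)\partial_1c_p(Z)]=k_n-k_n=0$, and the same holds for every $i$ by symmetry. Finally,

$$\frac1n\sum_jp_j\to-k',\qquad\frac1n\|p\|^2\to1+k'^2 .$$

Since $\Gamma(k')>\Gamma(k)$, the vector $p/\|p\|$ has the required properties for large $n$. ∎

### 3.3 The maximal depth of a trap

**Theorem 3.3.** Under Assumption 1, the following hold.

1. Every limit stationary point $\bar x$ satisfies $\operatorname{res}_c(\bar x)\le\gamma_*L$.
2. If $c$ is convex, every stationary point $x$ of $c^\beta$ on $\mathcal X$ satisfies
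$$c(x)-c(z)\le\gamma_\beta L\|x-z\|+2L\beta\sqrt n\qquad\text{for all }z\in\mathcal X .$$
3. Let $0<\gamma<\gamma_*$. For every sufficiently large $n$, there are a convex, piecewise linear, $1$-Lipschitz function $c$ and constants $\delta,\beta_0>0$ such that
$$\partial_ic^\beta(0)\ge\delta\qquad\text{for all }i\text{ and all }\beta\le\beta_0, \tag{8}$$
while $\operatorname{res}_c(0)\ge\gamma$ and $c(0)-c(\mathbf 1)\ge\gamma\sqrt n$. In particular, the origin is a strict local minimizer of $c^\beta$ on $\mathcal X$ for every $\beta\le\beta_0$.

*Proof.* 1.) Let $x$ be stationary for $c^\beta$. Set $G=\nabla c(Y)$ and $w_i=\tau_i/\mathbb E\tau_i$, and define $\kappa$ by $\Gamma(\kappa)=\gamma_\beta$. Then $\operatorname{sd}w_i\le\kappa$.

The normal cone is a product $N_1\times\dots\times N_n$ of cones of $\mathbb R$. By (4), stationarity therefore means that

$$\mathbb EG_i+\operatorname{Cov}(w_i,G_i)\in-N_i\qquad\text{for all }i .$$

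Let $\rho_i=\operatorname{dist}(\mathbb EG_i,-N_i)$. The Cauchy–Schwarz inequality and the fact that $0\in N_i$ give

$$\rho_i\le\kappa\operatorname{sd}G_i\qquad\text{and}\qquad\rho_i\le|\mathbb EG_i|. \tag{9}$$

Consequently,

$$(1+\kappa^2)\|\rho\|^2\le\kappa^2\sum_i\big(\operatorname{Var}G_i+(\mathbb EG_i)^2\big)=\kappa^2\,\mathbb E\|G\|^2\le\kappa^2L^2. \tag{10}$$

In other words,

$$\operatorname{dist}\big(0,\mathbb EG+N_{\mathcal X}(x)\big)\le\gamma_\beta L. \tag{11}$$

Now let $x^k\to\bar x$ be as in Definition 2.1, with associated vectors $Y^k$ and $G^k$. By (3), $Y^k\to\bar x$ in probability. Upper semicontinuity of $\partial c$ and bounded convergence give $\mathbb E\operatorname{dist}(G^k,\partial c(\bar x))\to0$. Since $\partial c(\bar x)$ is convex, $\operatorname{dist}(\mathbb EG^k,\partial c(\bar x))\to0$. Moreover, $N_{\mathcal X}(x^k)\subset N_{\mathcal X}(\bar x)$ for large $k$. The claim follows from (11) and Lemma 3.1.4.

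2.) By convexity and (3),

$$c(x)-c(z)\le L\beta\sqrt n+\mathbb E[G^\top(Y-z)]\le2L\beta\sqrt n+(\mathbb EG)^\top(x-z).$$

Every $\nu\in N_{\mathcal X}(x)$ satisfies $\nu^\top(x-z)\ge0$. The last term is thus at most $\gamma_\beta L\|x-z\|$, by (11).

3.) Apply Lemma 3.2 with $\mu=\mathcal{TN}(0,\infty)$, with $g=w=\tau_{0,\infty}/(1-2/\pi)$, and with $k=\Gamma^{-1}(\gamma)$. Its hypothesis holds because $k<\kappa(0,\infty)=\operatorname{sd}_\mu(w)$. The resulting vector $p$ is nondecreasing by Lemma 3.1.2.

Add a small positive constant to every entry of $p$ and renormalize. The strict inequality $\sum_jp_j<-\gamma\sqrt n$ is preserved, and $\mathbb E[w(Z_i)\partial_ic_p(Z)]$ becomes positive. Take $c=c_p$. By (4), homogeneity and dominated convergence,

$$\partial_ic^\beta(0)=\mathbb E[\tau_{0,1/\beta}(u_i)\,\partial_ic_p(u)]\longrightarrow(1-2/\pi)\,\mathbb E[w(Z_i)\,\partial_ic_p(Z)]>0 .$$

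This proves (8). The other two inequalities follow from (7). ∎

The first inequality in (9) also locates the traps. The weights become constant near an interior point, and $G$ becomes constant near a point around which $c$ is continuously differentiable. Traps are thus boundary points at which $c$ is nonsmooth.

The lower bound is robust in two ways. All subgradients of $c_p$, at all points, have the same coordinate sum, so it also holds for the Goldstein residual of [2] with any radius. In addition, the signs in (8) are unchanged by a positive diagonal rescaling of the gradient, such as the adaptive normalization used in [1].

High dimension is needed only to approach the constant.

**Example 3.4.** On $[0,1]^2$, let

$$c(y)=|y_1-y_2|-\tfrac14(y_1+y_2).$$

Its only local minimizer is $(1,1)$, with value $-1/2$. Let $u\sim\mathcal{TN}(0,\infty)$, so that $2F-1=1-4\bar\Phi$. Formula (6) gives $\int_0^\infty\bar\Phi^2=(1-1/\sqrt2)/\sqrt{2\pi}$, and hence

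$$\mathbb E[\tau_{0,\infty}(u)(2F(u)-1)]=\sqrt{\frac2\pi}\left(8\int_0^\infty\bar\Phi^2-\sqrt{\frac2\pi}\right)=\frac{6-4\sqrt2}\pi .$$

By (4), both partial derivatives of $c^\beta$ at the origin converge to

$$\frac{6-4\sqrt2}{\pi}-\frac14\Big(1-\frac2\pi\Big)=0.018\ldots>0 .$$

Thus (8) holds, and the origin is a trap with optimality gap $1/2$.

## 4 Consequences for the optimization method

### 4.1 The smoothed CVaR problem

For an integrable random variable $W$ and $\alpha\in(0,1)$, recall from [14] that

$$\operatorname{CVaR}_\alpha(W)=\min_{t\in\mathbb R}\Big\{t+\frac{\mathbb E(W-t)^+}{1-\alpha}\Big\}. \tag{12}$$

Given a blackbox $C(x,\xi)$, the objective of [1] is $f(x)=\operatorname{CVaR}_\alpha(C(x,\xi))$. Its smooth approximation is $f^\beta(x)=\min_tV^\beta(x,t)$, where

$$V^\beta(x,t)=t+\frac{\mathbb E\,(C(Y_x,\xi)-t-\beta_2v)^+}{1-\alpha}.$$

Here $Y_x$ is the sample in (1) with parameter $\beta_1$, the variable $v$ is a symmetrically truncated standard Gaussian, and $Y_x,v,\xi$ are independent. The error bound of [1, Theorem 3.2] is

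$$\Delta=\frac{L\beta_1\sqrt n+\beta_2}{1-\alpha}.$$

**Corollary 4.1.** Let $c$ be the function of Theorem 3.3.3 or of Example 3.4. Let $C(x,\xi)=c(x)+\xi$, with $\xi$ uniform on $[-1,1]$. For all $\alpha,\beta_1,\beta_2$ such that $\Delta<\min(\delta/L,L\beta_0)$, the origin is a strict local minimizer of $f^\beta$. However, $f(0)$ exceeds the value of every local minimizer of $f$ by at least $c(0)-c(\mathbf 1)$.

*Proof.* The second claim holds because $f=c+\operatorname{CVaR}_\alpha(\xi)$ is convex.

For the first, let $\psi(z)=\mathbb E(z+\xi)^+$, whose derivative is $\frac12$-Lipschitz. Fix $x$ and a minimizer $t$ of the coercive function $V^\beta(x,\cdot)$. Then

$$\mathbb E\,\psi'(c(Y_x)-t-\beta_2v)=1-\alpha .$$

Let $x'$ lie on the segment from $0$ to $x$. Comparing with an independent copy of $(Y_x,v)$ and using (3) gives

$$\mathbb E\big|\psi'(c(Y_{x'})-t-\beta_2v)-(1-\alpha)\big|\le\tfrac12L\|x\|+L\beta_1\sqrt n+\beta_2 .$$

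Apply (4) to $y\mapsto\psi(c(y)-t-\beta_2v)$. Since $|\tau_i\partial_ic|\le L$, this yields

$$\partial_{x_i}V^\beta(x',t)\ge\partial_ic^{\beta_1}(x')-L\Delta-\frac{L^2\|x\|}{2(1-\alpha)} .$$

The hypothesis implies $\beta_1<\beta_0$ and $L\Delta<\delta$. By (8), the right-hand side is positive when $x$ is close to the origin. For such $x\ne0$, it follows that $f^\beta(x)=V^\beta(x,t)>V^\beta(0,t)\ge f^\beta(0)$. ∎

This blackbox is bounded on $\mathcal X$, has a continuous distribution, and is $L$-Lipschitz for each fixed $\xi$. The Lipschitz hypothesis of [1] is understood here in this usual sense. A local solution of the smoothed problem therefore need not be within $\Delta$ in value of any local solution of the original problem, although this is the step used to obtain [1, Corollary 5.2]. The uniform bound $|f^\beta-f|\le\Delta$ is not affected.

### 4.2 Domain of attraction

The projected gradient flow of $c^\beta$ is the differential equation whose velocity at $x$ is the projection of $-\nabla c^\beta(x)$ on the tangent cone of $\mathcal X$. The next result shows that traps do not require a starting point close to the boundary.

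**Proposition 4.2.** Let $0<\eta<1/3$. There is a convex piecewise linear function $c$ on $[0,1]^2$ for which $\bar x=(0,1-\eta)$ is not a minimizer and the following holds. For all sufficiently small $\beta$, the projected gradient flow of $c^\beta$, started at any point with $x_2\le1-3\eta$, converges to a point within $O(\beta)$ of $\bar x$.

*Proof.* Set $h=1-\eta$, $\sigma=2/(\eta\tau_{\min})$ and

$$c(y)=|y_2-h-\sigma y_1|-\epsilon y_1,$$

where $\epsilon\in(0,\sigma/4]$ is chosen below. This function decreases from $\bar x$ in the direction $(1,\sigma)$. With $S=\operatorname{sgn}(Y_2-h-\sigma Y_1)$, formula (4) reads

$$\partial_1c^\beta=-\mathbb E[\tau_1(\sigma S+\epsilon)],\qquad\partial_2c^\beta=\mathbb E[\tau_2S].$$

In the region $x_2\le h-\eta$, Chebyshev's inequality gives $\mathbb P(S=1)\le\beta^2/\eta^2$. For small $\beta$, it follows that $\partial_1c^\beta\ge1/\eta$ and $-1\le\partial_2c^\beta\le-\tau_{\min}/2$ in this region. The trajectory thus reaches the side $x_1=0$ within time $\eta$, without leaving the region. It then climbs this side up to $x_2=h-\eta$.

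Next consider the points with $x_1=0$ and $x_2=h+\beta t\in[h-\eta,h+\eta/2]$. As $\beta\to0$, the bounds $b_1$, $-a_2$ and $b_2$ tend to infinity uniformly. By (5) and dominated convergence, uniformly on this segment,

$$\partial_1c^\beta=-\sigma H_1(t)-\epsilon(1-2/\pi)+o(1),\qquad\partial_2c^\beta=H_2(t)+o(1),$$

where, with $u\sim\mathcal{TN}(0,\infty)$,

$$H_1(t)=\mathbb E[\tau_{0,\infty}(u)(2\Phi(t-\sigma u)-1)],\qquad H_2(t)=\mathbb E[2\Phi(t-\sigma u)-1].$$

Both functions are continuous and strictly increasing. Let $t_0$ be the zero of $H_2$. Then $H_1(t_0)$ is the covariance of a strictly increasing and a strictly decreasing function of $u$, so it is negative. Choose $t_1>t_0$ with $H_1(t_1)<0$, and then $\epsilon<-\sigma H_1(t_1)$.

For small $\beta$, one has $\partial_1c^\beta>0$ whenever $t\le t_1$, which keeps the trajectory on the side. Moreover, $\partial_2c^\beta$ is negative for $t\le t_0-1$ and positive at $t_1$. The trajectory therefore converges to the first zero of $\partial_2c^\beta$ on the side, at which $t_0-1<t<t_1$. ∎

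### 4.3 A margin restores near-optimality

The estimator of [1] can be kept unchanged if the iterates are projected on a slightly smaller box.

**Corollary 4.3.** Let $c$ be convex, $r\ge1$ and $r\beta<1/2$. Every stationary point $x$ of $c^\beta$ on $[r\beta,1-r\beta]^n$ satisfies

$$c(x)-\min_{\mathcal X}c\le L\sqrt n\,\Big(2\sqrt{r\phi(r)}+(r+2)\beta\Big).$$

*Proof.* On the smaller box, $a\le-r$ and $b\ge r$ in each coordinate, so $\Phi(b)-\Phi(a)\ge2/3$. Since $\tau_{a,b}^2\le\tau_{a,b}$,

$$\Gamma(\kappa(a,b))^2\le1-\operatorname{Var}u=\frac{|a|\phi(a)+b\phi(b)}{\Phi(b)-\Phi(a)}+m^2\le3r\phi(r)+\tfrac94\phi(r)^2\le4r\phi(r).$$

The proofs of (11) and of Theorem 3.3.2 thus apply to the smaller box, with $2\sqrt{r\phi(r)}$ in place of $\gamma_\beta$. Take for $z$ the projection on this box of a minimizer of $c$ over $\mathcal X$. The projection raises $c$ by at most $Lr\beta\sqrt n$. ∎

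For small $\beta$, the choice $r=2\sqrt{\ln(1/\beta)}$ gives a gap of order $L\beta\sqrt{n\ln(1/\beta)}$. This margin does not depend on $n$.

## 5 Other sampling rules and feasible sets

Section 5.1 computes the maximal depth for coordinatewise rules, and Section 5.2 considers arbitrary rules. Section 5.3 replaces the box by a cone. Definition 2.1 is applied to each new smoothing in place of $c^\beta$.

### 5.1 Coordinatewise rules

To isolate the effect of one bound per variable, let $\mathcal X=[0,\infty)^n$. A *coordinatewise rule* is a family $(\mu_s)_{s\ge0}$ of probability measures on $[0,\infty)$. The associated smoothing is

$$K_\beta c(x)=\mathbb E\,c(\beta Z),\qquad Z_i\sim\mu_{s_i}\text{ independent},\qquad s_i=x_i/\beta .$$

**Assumption 2.** The rule satisfies the following conditions.

1. The map $s\mapsto\mu_s$ is continuously differentiable for the norm $\nu\mapsto\int(1+z)\,d|\nu|$, and $\sup_s\int|z-s|\,d\mu_s<\infty$.
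2. The mean $m(s)$ of $\mu_s$ satisfies $m'(s)>0$. There is $w_s\in L^2(\mu_s)$ such that $w_s\mu_s$ has a Lebesgue density and, for every Lipschitz $g$,
$$\frac d{ds}\int g\,d\mu_s=m'(s)\int g'w_s\,d\mu_s .$$
3. One has $\operatorname{sd}_{\mu_s}(w_s)\to0$ as $s\to\infty$.

For a rule with a density, $m'(s)w_s(z)$ is the derivative in $s$ of $\mu_s((z,\infty))$, divided by the density at $z$. Taking $g(z)=z$ shows that $w_s$ has mean one. The analogue of (4) is

$$\partial_iK_\beta c(x)=m'(s_i)\,\mathbb E[w_{s_i}(Z_i)\,\partial_ic(\beta Z)]. \tag{13}$$

Define

$$\kappa_{\rm Lip}=\sup_{s\ge0}\operatorname{sd}_{\mu_s}(w_s),\qquad \kappa_{\rm cvx}=\sup\big\{\operatorname{Cov}_{\mu_s}(w_s,g):\ s\ge0,\ g\text{ nondecreasing},\ \operatorname{sd}_{\mu_s}(g)\le1\big\}.$$

**Theorem 5.1.** Under Assumption 2, the following hold.

1. The supremum of the depths of limit stationary points, over all dimensions, is $\Gamma(\kappa_{\rm Lip})$ for Lipschitz functions and $\Gamma(\kappa_{\rm cvx})$ for convex Lipschitz functions.
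2. No Lipschitz function has a trap if and only if all the $\mu_s$ are translates of one measure.
3. No convex Lipschitz function has a trap if and only if $s\mapsto\operatorname{CVaR}_\alpha(\mu_s)-m(s)$ is nonincreasing for every $\alpha\in(0,1)$.

*Proof.* 1.) Let $\kappa$ denote $\kappa_{\rm Lip}$ or $\kappa_{\rm cvx}$, according to the class considered.

For the lower bound, let $0\le k<\kappa$. There are $s$ and $g$, with $g$ nondecreasing in the convex case, such that $\operatorname{Cov}_{\mu_s}(w_s,g)>k\operatorname{sd}_{\mu_s}(g)$. By (13), the function $c_p$ given by Lemma 3.2 satisfies $\nabla K_\beta c_p(\beta s\mathbf 1)=0$ for all $\beta$. The origin is thus a limit stationary point. Its depth is at least $\Gamma(k)$, by (7).

For the upper bound, suppose that $\kappa<\infty$, and let $x^k\to\bar x$ be stationary for $K_{\beta_k}c$. Let $c_k$ be a mollification of $c$ with radius at most $\beta_k$. It is smooth and $L$-Lipschitz, and it is convex if $c$ is. By Assumption 2.1, the radius can be chosen so small that

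$$|\partial_iK_{\beta_k}(c-c_k)(x^k)|\le\beta_k\,m'(s_i)\qquad\text{for all }i .$$

Set $G=\nabla c_k(\beta_kZ)$. By (13), the quantity $\mathbb EG_i+\operatorname{Cov}(w_{s_i}(Z_i),G_i)$ is at least $-\beta_k$, and it is at most $\beta_k$ if $x_i^k>0$. If $\bar x_i>0$, then $s_i\to\infty$, and Assumption 2.3 gives $\mathbb EG_i\to0$.

For every $i$, one has $\operatorname{Cov}(w_{s_i}(Z_i),G_i)\le\kappa\operatorname{sd}G_i$. In the Lipschitz case, this is the Cauchy–Schwarz inequality. In the convex case, replace $G_i$ by $\mathbb E[G_i\mid Z_i]$. This leaves the covariance unchanged and does not increase the standard deviation, and by independence it is a nondecreasing function of $Z_i$.

The numbers $\rho_i=(-\mathbb EG_i-\beta_k)^+$ therefore satisfy (9), and (10) gives $\|\rho\|\le\Gamma(\kappa)L$. Since $\beta_kZ\to\bar x$ in probability, any cluster point $\bar g$ of $\mathbb EG$ belongs to $\partial c(\bar x)$, as in Theorem 3.3. It satisfies $\bar g_i=0$ whenever $\bar x_i>0$, and its negative part has norm at most $\Gamma(\kappa)L$. Hence $\operatorname{res}_c(\bar x)\le\Gamma(\kappa)L$.

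2.) For every continuously differentiable Lipschitz function $\psi$,

$$\frac d{ds}\int\psi(z-m(s))\,d\mu_s(z)=m'(s)\operatorname{Cov}_{\mu_s}\big(w_s,\psi'(\cdot-m(s))\big). \tag{14}$$

Bounded continuous functions are dense in $L^2(\mu_s)$. Thus $\kappa_{\rm Lip}=0$ if and only if (14) always vanishes, which means that the centred law is independent of $s$.

3.) Bounded continuous nondecreasing functions are dense among the nondecreasing elements of $L^2(\mu_s)$. Thus $\kappa_{\rm cvx}=0$ if and only if (14) is nonpositive for every convex $\psi$, which means that the centred laws are nonincreasing in the convex order. For two laws with the same mean, the convex order is equivalent to the ordering of $\int_\alpha^1Q$ for all $\alpha$, where $Q$ is the quantile function [15, Theorem 3.A.5]. This integral equals $(1-\alpha)\operatorname{CVaR}_\alpha$. ∎

Part 3 requires the sample to be at least as dispersed at the bound as in the interior. Under Assumption 2, any rule that narrows its sample near a bound has traps for convex functions.

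Three standard rules are now compared. Let $N$ be a standard Gaussian variable.

- *Truncation* uses the law of $s+N$ conditioned to be nonnegative.
- *Reflection* uses the law of $|\theta+N|$, with $\theta=\sqrt{s+s^2}$.
- *Clipping* uses the law of $(s+N)^+$.

For reflection, the usual choice $\theta=s$ would make the origin stationary for every objective. The two parameterizations have the same limits of local minimizers, since they differ by a homeomorphism with $|\theta-s|\le1/2$.

**Corollary 5.2.** The suprema of the depths for truncation, reflection and clipping are respectively $\gamma_*$, $\sqrt{1-2/\pi}$ and $1/\sqrt2$. Each is approached by convex functions for which the origin is a strict local minimizer of $K_\beta c$ for every $\beta$.

*Proof.* Assumption 2 follows by differentiating the three families. For reflection, note that the density $2\phi(z)e^{-\theta^2/2}\cosh(\theta z)$ is smooth in $\theta^2$. It is shown below that $\operatorname{sd}(w_s)$ is largest at $s=0$ and that $w_0$ is nondecreasing. Then $\kappa_{\rm cvx}=\kappa_{\rm Lip}=\operatorname{sd}(w_0)$, and the perturbation of $p$ used in Theorem 3.3.3 gives strict local minimizers. Note that $\Gamma(\operatorname{sd}w_s)^2=1-1/\mathbb Ew_s^2$.

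For truncation, $w_s(z)$ is proportional to $\tau_{-s,\infty}(z-s)$, and Lemma 3.1 applies.

For clipping, $w_s=\mathbf 1_{(0,\infty)}/\Phi(s)$. Hence $\mathbb Ew_s^2=1/\Phi(s)\le2$, with equality at $s=0$.

For reflection, $w_s(z)$ is proportional to $\tanh(\theta z)$ if $s>0$, and to $z$ if $s=0$. Let $X=|\theta+N|$ and $\tilde w(z)=z/\mathbb EX$. The ratio $w_s/\tilde w$ is nonincreasing, so the mean-zero function $w_s-\tilde w$ is first nonnegative and then nonpositive. Since $w_s+\tilde w$ is increasing, $\mathbb E[(w_s-\tilde w)(w_s+\tilde w)]\le0$. Therefore

$$\mathbb Ew_s^2\le\mathbb E\tilde w^2=(1+\theta^2)/(\mathbb EX)^2 .$$

The function $t\mapsto\mathbb E|\sqrt t+N|$ is concave, because its derivative $(2\Phi(\sqrt t)-1)/(2\sqrt t)$ is decreasing. With an independent copy $N'$ of $N$, Jensen's inequality gives

$$\mathbb EX\ge\mathbb E|\theta N'+N|=\sqrt{2(1+\theta^2)/\pi}.$$

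Thus $\mathbb Ew_s^2\le\pi/2$, with equality at $s=0$. ∎

### 5.2 Arbitrary rules

The next theorem allows any continuous treatment of the boundary. The distance $W_1$ is the Wasserstein distance of order one.

**Theorem 5.3.** Let $\mathcal X=[0,1]^2$. For each $\beta\in(0,1]$ and $x\in\mathcal X$, let $Y$ be a random point of $\mathcal X$ whose law is weakly continuous in $x$, and set $K_\beta c(x)=\mathbb Ec(Y)$. Suppose that the following hold.

1. There is a constant $A$ such that $\mathbb E\|Y-x\|\le A\beta$ for all $x$ and $\beta$.
2. There is an integrable random variable $Z$, unbounded below, with the following property. For every $\varepsilon>0$, there is $D>0$ such that
$$\inf_{t\in\mathbb R}W_1\big((Y_1-x_1)/\beta,\,Z+t\big)\le\varepsilon\quad\text{whenever}\quad\operatorname{dist}(x,\partial\mathcal X)\ge D\beta .$$

Then there is a maximum $c$ of two affine functions such that $\bar x=(0,1/2)$ does not minimize $c$ on $\mathcal X$, while $K_\beta c$ has a local minimizer within $O(\beta)$ of $\bar x$ for all sufficiently small $\beta$.

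*Proof.* For $M\ge1$, let $\ell(z)=\max(Mz,-z)$. This function is convex, positively homogeneous and $M$-Lipschitz, and $\ell(z)\ge|z|$. By (12) with $\alpha=M/(M+1)$,

$$d:=\min_t\mathbb E\,\ell(t-Z)=\operatorname{CVaR}_\alpha(-Z)+\mathbb EZ .$$

Since $Z$ is unbounded below, $d\to\infty$ as $M\to\infty$. Fix $M$ such that $d\ge3A+3$. Take $D$ from the second hypothesis with $\varepsilon=1/M$, and define

$$c(y)=\ell\Big(\frac{y_2-1/2}M-y_1\Big)-\frac{y_1}{D+A}.$$

This function decreases from $\bar x$ in the direction $(1,M)$. Consider the rectangle

$$B=[0,D\beta]\times[\tfrac12-T\beta,\tfrac12+T\beta],\qquad T=A+M(D+3A+2).$$

Take $\beta$ so small that $(T+2D)\beta\le1/2$. For $x\in B$, one has $\mathbb EY_1/(D+A)\le\beta$.

At $\bar x$, feasibility gives $Y_1\ge0$, and so $\ell(-Y_1)=Y_1$. Hence

$$K_\beta c(\bar x)\le\mathbb EY_1+\mathbb E|Y_2-\tfrac12|\le2A\beta .$$

On the right side of $B$, the second hypothesis applies, and

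$$K_\beta c(x)\ge\mathbb E\,\ell\Big(\frac{x_2-1/2}M-Y_1\Big)-\mathbb E|Y_2-x_2|-\beta\ge(d-1)\beta-A\beta-\beta\ge(2A+1)\beta .$$

On the top and bottom sides of $B$, the inequality $\ell(z)\ge|z|$ gives

$$K_\beta c(x)\ge\Big(\frac{T-A}M-(D+A)-1\Big)\beta=(2A+1)\beta .$$

The continuous function $K_\beta c$ therefore attains its minimum over $B$ away from these three sides. The fourth side lies in $\partial\mathcal X$, so this point is a local minimizer on $\mathcal X$. ∎

The theorem covers truncation, reflection and clipping, also when the centre of the Gaussian is kept at a distance $r\beta$ from the bounds with $r$ fixed. The factor $r$ in Corollary 4.3 must therefore be unbounded as $\beta\to0$ if all traps are to disappear.

### 5.3 General convex sets

The upper bound of Theorem 3.3 uses the product structure of the box. Without it, the trivial bound $L$ cannot be improved.

**Proposition 5.4.** Let $0<\gamma<1$. For all sufficiently large $n$, there are a closed circular cone $\mathcal X\subset\mathbb R^n$ and a convex $1$-Lipschitz function $c$ such that $\operatorname{res}_c(0)\ge\gamma$, while the origin is a strict local minimizer of the smoothing (1) for every $\beta>0$.

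*Proof.* Let $\omega$ be the angle between $y$ and the first basis vector $e_1$. Choose $0<\omega_0<\omega_1<\pi/2$ with $\sin\omega_0=\gamma$. Set $\mathcal X=\{\omega\le\omega_1\}\cup\{0\}$ and

$$c(y)=\cos\omega_0\,\|(y_2,\dots,y_n)\|-\sin\omega_0\,y_1=\|y\|\sin(\omega-\omega_0).$$

Then (2) with $d=e_1$ gives the bound on the residual.

Differentiating (1) gives $\nabla c^\beta(0)=\beta^{-2}\operatorname{Cov}(Y,c(Y))$. This vector is independent of $\beta$ by homogeneity, and it is a multiple of $e_1$ by symmetry. Take $\beta=1$. Then $\|Y\|$ has the chi distribution with $n$ degrees of freedom and is independent of $\omega$, whose density on $[0,\omega_1]$ is proportional to $\sin^{n-2}\omega$. Thus

$$\partial_1c^\beta(0)=\operatorname{Var}(\|Y\|)\,\mathbb E[\cos\omega]\,\mathbb E[\sin(\omega-\omega_0)]+n\operatorname{Cov}\big(\cos\omega,\sin(\omega-\omega_0)\big).$$

The logarithmic derivative of the density of $\omega_1-\omega$ is at most $-(n-2)\cot\omega_1$. This variable is therefore stochastically dominated by an exponential variable of rate $(n-2)\cot\omega_1$, and $\mathbb E(\omega_1-\omega)^2=O(n^{-2})$. The second term is thus $O(1/n)$. Since $\operatorname{Var}\|Y\|\to1/2$, the first term tends to $\frac12\cos\omega_1\sin(\omega_1-\omega_0)>0$. As $y_1\ge\|y\|\cos\omega_1$ on $\mathcal X$, the origin is a strict local minimizer. ∎

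## 6 Concluding remarks

Truncating a Gaussian kernel to the bounds preserves uniform approximation, but it does not preserve local solutions. The resulting error is independent of the smoothing parameter. In the worst case it is the fraction $\gamma_*$ of the Lipschitz constant, for convex and nonconvex objectives alike. By this criterion, truncation is better than reflection, which is better than clipping. The error can be removed by translating a compactly supported kernel, as in [7], or, for convex objectives, by the margin of Corollary 4.3.

Two questions remain open. The first is the exact maximal depth in a fixed dimension $n\ge2$. The second concerns the stochastic dynamics. The results above describe the smoothed problem and its gradient flow, and they do not quantify the probability that the multi-timescale recursion of [1] is captured by a trap under a given step size schedule.

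## References

1. Audet, C., Bigeon, J., Couderc, R., Kokkolaras, M.: Risk averse constrained blackbox optimization under mixed aleatory/epistemic uncertainties. arXiv:2310.11380 (2023)
2. Buzaglo, G., Kornowski, G.: Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787 (2026)
3. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)
4. Craig, J.W.: A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In: IEEE MILCOM (1991)
5. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. 33 (1995)
6. Figurnov, M., Mohamed, S., Mnih, A.: Implicit reparameterization gradients. In: NeurIPS (2018)
7. Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. In: SODA (2005)
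8. Fujita, Y., Maeda, S.: Clipped action policy gradient. In: ICML (2018)
9. Hájek, J., Šidák, Z.: Theory of Rank Tests. Academic Press (1967)
10. Janson, S., Tysk, J.: Preservation of convexity of solutions to parabolic equations. J. Differential Equations 206 (2004)
11. Lee, G., Kim, M., Lee, M., Zhang, B.-T.: Truncated Gaussian policy for debiased continuous control. In: AAAI (2025)
12. Lin, T., Zheng, Z., Jordan, M.I.: Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In: NeurIPS (2022)
13. de Nobel, J., Vermetten, D., Kononova, A.V., Doerr, C., Bäck, T.: The modular CMA-ES: a framework for modern evolution strategies. arXiv:2610.09699 (2026)
14. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Banking & Finance 26 (2002)
15. Shaked, M., Shanthikumar, J.G.: Stochastic Orders. Springer (2007)
16. Shanbhag, U.V., Yousefian, F.: Zeroth-order randomized block methods for constrained minimization of expectation-valued Lipschitz continuous functions. arXiv:2107.07174 (2021)
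17. Stein, C.: Approximate Computation of Expectations. Institute of Mathematical Statistics (1986)
18. van Zwet, W.R.: Convex Transformations of Random Variables. Mathematisch Centrum (1964)
19. Yager, R.R.: On ordered weighted averaging aggregation operators in multicriteria decisionmaking. IEEE Trans. Systems Man Cybernet. 18 (1988)

## Appendix A. Proof of the monotonicity in Lemma 3.1.2

Let $N$ be standard Gaussian and $T=-R(N)\in(-\infty,0)$. Let $\bar F$ be the survival function of $T$, and let $q=-\bar F/\bar F'$ be the reciprocal of its hazard rate.

For $t=-R(a)$, let $X$ have the law of $T-t$ conditioned on $T>t$, and set $m_j=\mathbb EX^j$. The variable $\tau_{a,\infty}(u)$ has the law of $X/R(a)$, so

$$1+\kappa(a,\infty)^2=m_2/m_1^2 .$$

As $t$ increases with $a$, it suffices to show that this ratio is nondecreasing in $t$.

**Step 1: Convexity of $q$.** Let $M_j(z)=\int_0^\infty y^je^{-zy-y^2/2}\,dy$, so that $R=M_0$ and $M_j'=-M_{j+1}$. At $t=-R(z)$, one has $dt/dz=M_1$ and $q=M_0M_1$. Hence

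$$q'(t)=-M_1-M_0\,\frac{M_2}{M_1}.$$

The functions $M_0$ and $M_1$ are positive and decreasing. So is $M_2/M_1$, since $M_2^2\le M_1M_3$ by the Cauchy–Schwarz inequality. Thus $q'$ is increasing.

**Step 2: A lower bound on $q(t)$.** Set

$$I_1(t)=\int_t^0\bar F(y)\,dy,\qquad I_2(t)=\int_t^0(y-t)\bar F(y)\,dy .$$

Then $m_1=I_1/\bar F(t)$ and $m_2=2I_2/\bar F(t)$. By the definition of $q$,

$$\mathbb E\,q(t+X)=m_1,\qquad\mathbb E[X\,q(t+X)]=m_2/2 .$$

The least squares affine approximation $A+BX$ of $q(t+X)$ therefore has intercept

$$A=\frac{m_1m_2}{2(m_2-m_1^2)}>0 .$$

The error $e(y)=q(t+y)-A-By$ is convex on $[0,-t)$, and $e(X)$ is orthogonal to $1$ and $X$. Suppose that $e(0)<0$. By convexity, $\{e<0\}$ is an interval $[0,y_0)$ with $0<y_0\le-t$. Then $(X-y_0)e(X)$ is nonnegative, and positive with positive probability. This contradicts orthogonality. Hence $q(t)\ge A$.

**Step 3: Monotonicity of the ratio.** One has $m_2/m_1^2=2I_2\bar F/I_1^2$, with $I_1'=-\bar F$ and $I_2'=-I_1$. Therefore

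$$\frac d{dt}\ln\frac{m_2}{m_1^2}=-\frac{2m_1}{m_2}-\frac1{q(t)}+\frac2{m_1}=\frac1A-\frac1{q(t)}\ge0 .$$

∎
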